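\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Choosing the constraint function of a Markovian bandit:\\ counterexamples to indexability and NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index is a standard tool for restless bandits, but it is defined only when the bandit is indexable. Indexability depends on the transition rates, on the costs, and on the constraint function $f(i,a)$ of state and action that is priced in the Lagrangian relaxation. For a single unconstrained bandit this function is free, and Ayesta, Gupta and Verloop remark that it can be chosen to make the bandit indexable. We study how far this idea can be taken under the average-cost criterion, for finite-state bandits that are irreducible under every policy.

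We exclude the trivial functions, whose long-run average is the same under all policies and which define no index. With two states a suitable $f$ always exists. We give a three-state birth-and-death bandit for which none does. For every $n\ge5$ we give an $n$-state bandit whose relaxed problem needs at least $2^{n-3}$ of the $2^n$ policies as the multiplier varies, for every $f$ that makes all states active at low multipliers and passive at high ones. In our main result we prove that it is strongly NP-complete to decide whether some non-trivial $f$ makes a given bandit indexable. For any fixed $\gamma>0$, it is even NP-hard to distinguish such bandits from those that need $2^{n-n^\gamma}$ policies for every $f$ of the above kind.
\end{abstract}

\textbf{keywords:} Restless bandits, Whittle index, indexability, computational complexity.

\section{Introduction}

A Markovian bandit is a Markov decision process with two actions, called passive and active. In the restless multi-armed bandit problem, several such processes compete for a resource. The approach of \cite{whittle1988} is to put a price on the resource, so that each bandit can be optimized separately. If the set of states in which passivity is optimal grows with the price, the bandit is called indexable, and the price at which a state enters this set is its Whittle index. One number per state then describes the optimal policies for all prices.

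Whittle priced the time spent passive. Other quantities can be priced as well, such as the buffer space occupied or the rate of rejected customers. \cite{agv2019} work with a general constraint function $f$ of the state and the action, give an algorithm that checks indexability, and express the index through steady-state distributions when threshold policies are optimal and a monotonicity condition holds. They also propose a further use of this generality. For a single bandit without a constraint, $f$ plays no role in the original problem. Their Remark~3.4 states that one can choose a bounded $f$ for which the bandit is indexable, after which the sign of the index gives an optimal policy. They apply the idea to a content delivery network, with a function designed for that model.

If such a choice were always available, every two-action decision process could be solved by an index, and non-indexability would only mean that the wrong quantity had been priced. This raises three questions. Does a suitable $f$ always exist? If it does not, can $f$ at least keep the number of optimal policies small? Can a suitable $f$ be found efficiently when there is one?

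In this paper we answer all three in the negative, the last one assuming $\mathrm{P}\ne\mathrm{NP}$. We consider the average-cost criterion and finite-state bandits that are irreducible under every policy. We disregard trivial functions, whose average does not depend on the policy, since they define no index. We first give a three-state bandit that no non-trivial $f$ makes indexable, and show that three states are needed (Proposition~\ref{prop:three}). We then construct an $n$-state bandit that needs at least one eighth of all its $2^n$ policies as the price varies, for every $f$ that leads from the all-active policy to the all-passive one (Proposition~\ref{prop:exp}). An indexable bandit needs at most $n+1$. In our main result, we encode a Boolean formula in a bandit that can be made indexable if the formula is satisfiable, and has this exponential behavior otherwise (Proposition~\ref{prop:reduction}). It follows that deciding whether a suitable $f$ exists is NP-complete (Proposition~\ref{prop:np}).

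\subsection{Related literature}

Non-indexable bandits have been known since \cite{whittle1988}, and a three-state example can be found in \cite{nino2007}. Indices relative to a general resource function were developed in \cite{nino2002}. For Whittle's function, indexability of a finite unichain bandit can be tested in polynomial time \citep{ggk2023}. Priority policies that do not need indexability are studied in \cite{verloop2016}. In all these works the priced quantity is part of the data. We are not aware of an earlier counterexample that covers all constraint functions, or of an earlier hardness result for choosing one. The PSPACE-hardness theorem of \cite{pt1999} concerns many coupled bandits, whereas we consider one bandit, whose optimal policy can be found by linear programming.

The relaxed problem is a parametric linear program. For a fixed pair of objectives, such programs can have exponentially many breakpoints \citep{murty1980}. We generate breakpoints by iterating the tent map, a familiar device that is used, for example, for neural networks \citep{montufar2014}. The work closest in spirit to Proposition~\ref{prop:exp} is \cite{black2024}, which constructs polytopes on which the shadow simplex method is exponential for every auxiliary objective; see also \cite{blackxue2026}. We share with \cite{black2024} the idea of confining the free objective to a narrow set. There this is done by adding facets to a polytope. An $n$-state bandit has only its $2n$ state-action pairs, and we confine $f$ through the transition rates, using both ends of the parametric path.

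A related question for linear complementarity problems asks for a parametric vector that makes pivoting monotone for \emph{every} right-hand side, see \cite{pc1985} and \cite{ml1989}. In our question the costs are given and $f$ may depend on them.

\section{Model description}\label{sec:model}

We consider one bandit in continuous time with a finite state space $\cS$ of size $n$. In state $i$ the controller takes the passive action $a=0$ or the active action $a=1$. The bandit then jumps to state $j$ at the finite rate $q^a(i,j)$ and incurs cost at rate $C(i,a)$. For $h:\cS\to\mathbb{R}$ we write
\[
Q^ah(i):=\sum_j q^a(i,j)\,(h(j)-h(i)).
\]
For $X\subseteq\cS$, policy $X$ is passive exactly in the states of $X$. \emph{Throughout the paper, every policy is assumed to give an irreducible Markov chain.} We denote by $\E^X f$ the steady-state mean of a function $f(i,a)$ under policy $X$. By the balance equations,
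\begin{equation}\label{eq:balance}
\E^X(Qh)=0\qquad\text{for all $X$ and $h$},
\end{equation}
where $Qh$ stands for the function $(i,a)\mapsto Q^ah(i)$.

A \emph{constraint function} is any function $f:\cS\times\{0,1\}\to\mathbb{R}$. No sign or monotonicity condition is imposed. Whittle's choice is $f(i,a)=1-a$.

\begin{rmk}
This is the notion of constraint function in Section~2 and Remark~3.4 of \cite{agv2019}. Their content delivery example uses a function that also depends on the policy. We do not consider such functions, and our results do not contradict that example.
\end{rmk}

\section{Lagrangian relaxation and constraint functions}

For a multiplier $W\in\mathbb{R}$, the relaxed problem is
\begin{equation}\label{eq:relaxed}
g(W):=\min_{X\subseteq\cS}\big(\E^XC-W\,\E^Xf\big).
\end{equation}
By standard theory \citep[Chapters 8 and 11]{puterman1994}, there is a function $v=v_W$ such that
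\begin{equation}\label{eq:bellman}
g(W)=\min_{a\in\{0,1\}}\big\{C(i,a)-Wf(i,a)+Q^av(i)\big\},\qquad i\in\cS.
\end{equation}
By \eqref{eq:balance} and irreducibility, a policy is optimal if and only if it attains the minimum in every state. Hence $v$ solves the Poisson equation of each optimal policy and is unique up to an additive constant. Once we fix its value in one state, $v_W$ is affine in $W$ on the closed interval on which a given policy is optimal. It is therefore continuous and piecewise linear in $W$, with finitely many pieces.

\subsection{Indexability}

Let $D(W)$ be the set of states in which $a=0$ attains the minimum in \eqref{eq:bellman}. It is the union of all optimal policies and is itself an optimal policy. For each state $i$, the set $\{W:i\in D(W)\}$ is closed.

\begin{defn}
The bandit is \emph{indexable for $f$} if $D(W)\subseteq D(W')$ whenever $W<W'$.
\end{defn}

The set $D(W)$ equals a fixed set $X^-$ for all sufficiently negative $W$, and a fixed set $X^+$ for all sufficiently large $W$. By \eqref{eq:relaxed}, $X^-$ minimizes and $X^+$ maximizes $\E^Xf$.

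\begin{defn}
A constraint function $f$ is
\begin{itemize}
\item \emph{trivial} if $\E^Xf$ does not depend on $X$;
\item \emph{proper} if $X^-=\emptyset$ and $X^+=\cS$;
\item \emph{admissible} if it is non-trivial and $X^-\subseteq D(W)\subseteq X^+$ for all $W$.
\end{itemize}
\end{defn}

For a trivial $f$ the optimal actions do not depend on $W$. The bandit is then formally indexable, but no state has an index. If $f$ is proper and the bandit is indexable for $f$, every state has the finite index $\min\{W:i\in D(W)\}$. Whittle's function is always proper. Admissible functions include all proper functions, and all non-trivial functions for which the bandit is indexable. We prove our lower bounds for this larger class.

To measure how far indexability fails, let $\cN(f)$ be the smallest size of a family of policies that contains an optimal policy for every $W$. We always have $\cN(f)\le2^n$, and indexability implies $\cN(f)\le n+1$.

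\subsection{A normal form}

We say that $f$ is \emph{equivalent} to $\kappa f+\kappa'+Qh$, for any $\kappa>0$, $\kappa'\in\mathbb{R}$ and $h$. By \eqref{eq:balance}, equivalent functions have the same optimal policies up to a rescaling of $W$. All the notions above are therefore preserved. The next lemma is proved in Appendix~\ref{app:small}.

\begin{lem}\label{lem:normal}
Every non-trivial constraint function is equivalent to a function $f$ for which there is an $h:\cS\to\mathbb{R}$ with
\begin{equation}\label{eq:normal}
0\le f(i,a)\le\tau(i,a):=1-Q^ah(i)\qquad\text{for all }i,a.
\end{equation}
Moreover, $f(i,a)=0$ if policy $X^-$ takes action $a$ in state $i$, and $f(i,a)=\tau(i,a)$ if policy $X^+$ does. In particular, $0\le\E^Xf\le1$ for all $X$.
\end{lem}

We call such an $f$ \emph{normalized}. The inequality $Q^ah\le1$ must hold for both actions, however expensive they are. An action with large rates thus restricts $h$, and hence $f$, even if it is never optimal for the multipliers of interest. All our examples rest on this observation.

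\section{A bandit with three states}

Consider the following birth-and-death bandit on $\{1,2,3\}$.
\begin{center}
\begin{tabular}{c|lc|lc}
state & passive rates & $C(i,0)$ & active rates & $C(i,1)$\\ \hline
1 & $q^0(1,2)=1$ & 0 & $q^1(1,2)=25$ & 1\\
2 & $q^0(2,1)=q^0(2,3)=1$ & 0 & $q^1(2,1)=75,\ q^1(2,3)=25$ & 1\\
3 & $q^0(3,2)=25$ & 51 & $q^1(3,2)=1$ & 0
\end{tabular}
\end{center}
Each state has a slow action that is free and a fast action that is not. The fast actions force $h$ to be almost constant, so that a normalized admissible $f$ is close to Whittle's function on the slow actions. As $W$ grows, state~2 then turns from passive to active in order to steer the bandit away from state~3. The details are in Appendix~\ref{app:small}.

\begin{prop}\label{prop:three}
The bandit above is not indexable for any non-trivial constraint function. Every two-state bandit is indexable for the proper function $f(i,a)=1-a$.
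\end{prop}

Since $f$ can be replaced by $-f$, no non-trivial function makes $D(W)$ decreasing either.

\section{Bandits with exponentially many optimal policies}\label{sec:exp}

From now on we describe an action by its mean holding time $\omega(i,a)$, the distribution $p_i^a$ of the next state, and a lump cost $L(i,a)$. This means that $q^a(i,j)=p_i^a(j)/\omega(i,a)$ and $C(i,a)=L(i,a)/\omega(i,a)$. We identify a state with the point mass at that state, and write $\mu v:=\sum_j\mu(j)v(j)$ for a distribution $\mu$.

For $d\ge2$, the bandit $\cB_d$ has $n=d+3$ states: a \emph{hub} $o$, two \emph{terminals} $P$ and $A$, and \emph{folds} $s_1,\dots,s_d$. Let
\begin{equation}\label{eq:param}
W_*:=96n,\qquad \Lambda:=3W_*,\qquad \eps:=\frac{1}{Kn^38^d},
\end{equation}
where $K$ is a sufficiently large absolute integer constant, fixed in Appendix~\ref{app:lower}. Set $\alpha_0:=P$, $\beta_0:=A$, and
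\begin{equation}\label{eq:alphabeta}
\alpha_j:=\tfrac12(\alpha_{j-1}+\beta_{j-1}),\qquad\beta_j:=s_j,\qquad j=1,\dots,d.
\end{equation}
The actions are as follows.
\begin{center}
\begin{tabular}{c|l|c|c|c}
state & action & holding time & next state & lump cost\\ \hline
$o$ & both & $\eps$ & uniform on the other states & 0\\
$P$ & passive & 1 & $o$ & 0\\
$P$ & active & $\eps$ & $o$ & $\Lambda$\\
$A$ & passive & $\eps$ & $o$ & $\Lambda$\\
$A$ & active & 1 & $o$ & 0\\
$s_j$ & passive & $2^j\eps$ & $\alpha_{j-1}$ & $2\cdot4^{-j}$\\
$s_j$ & active & $2^j\eps$ & $\beta_{j-1}$ & 0
\end{tabular}
\end{center}
Under every policy, the hub leads to all states and all states lead back to the hub, so the chain is irreducible.

For a normalized admissible $f$ and $0\le W\le W_*$, the difference $\beta_0v-\alpha_0v$ turns out to be close to $W$. Each fold applies a rescaled tent map to the preceding difference, and its optimal action records which branch of the map was used. This gives the following result, proved in Appendix~\ref{app:lower}.

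\begin{prop}\label{prop:exp}
Let $n\ge5$. For the $n$-state bandit $\cB_{n-3}$, every admissible constraint function satisfies $\cN(f)\ge2^{n-3}$. This bandit is not indexable for any non-trivial constraint function.
\end{prop}

The bound is optimal up to the factor 8. One priority order on the states generates only $n+1$ nested policies, so at least $2^{n-3}/(n+1)$ orders are needed to solve the relaxed problem for all $W$. Some restriction on $f$ is necessary in the first statement, because $f=C$ always gives $\cN(f)\le2$.

\section{Complexity of choosing the constraint function}\label{sec:np}

\subsection{Encoding a formula}

Let $\Phi$ be a Boolean formula in conjunctive normal form with $r$ variables and $m\ge1$ clauses. Each clause has three literals, with repetitions allowed. We obtain the bandit $\cB_d(\Phi)$ from $\cB_d$ by the following changes.

For each of the $2r$ literals $\ell$ we add a terminal, also denoted by $\ell$. Both its actions have holding time~1, have no cost, and lead to $o$.

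We also add $3r+m+1$ \emph{gates}. Both actions of a gate $G$ have holding time $\eps$ and no cost. The passive action leads to
\[
\nu:=\tfrac1{24}A+\tfrac{23}{24}P,
\]
and the active action leads to the distribution $\mu_G$ given below.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
gate $G$ & $\mu_G$\\ \hline
$U_\ell$, for each literal $\ell$ & $\frac12\ell+\frac12P$\\
$V_x$, for each variable $x$ & $\frac12x+\frac12\bar x$\\
$Z_c$, for each clause $c=(\ell_1,\ell_2,\ell_3)$ & $\frac1{12}(\ell_1+\ell_2+\ell_3)+\frac34P$\\
$Z_0$ & $\frac14A+\frac34P$
\end{tabular}
\end{center}
The recursion \eqref{eq:alphabeta} now starts from
\begin{equation}\label{eq:start}
\alpha_0:=\frac1{2r+m}\Big(\sum_x(V_x+P)+\sum_cZ_c\Big),\qquad
\beta_0:=\frac1{2r+m}\Big(\sum_\ell U_\ell+mZ_0\Big).
\end{equation}
The hub leads to each literal with probability $\eps$. The remaining probability is spread uniformly over $P$, $A$, the gates and the folds, which we call the \emph{core} states. The parameters \eqref{eq:param} are computed with the new number of states, $n=5r+m+4+d$. Every policy is again irreducible.

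The literals have no fast action, so $h$ keeps one degree of freedom at each of them. The gates test whether these values describe a satisfying assignment. If they do not, $\beta_0v-\alpha_0v$ grows with $W$ and drives the folds through all their action patterns. For a function built from a satisfying assignment, the contributions of the gates almost cancel, and each fold switches only once.

\begin{prop}\label{prop:reduction}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If $\Phi$ is satisfiable, then $\cB_d(\Phi)$ is indexable for some proper constraint function.
\item[(ii)] If $\Phi$ is unsatisfiable, then $\cN(f)\ge2^d$ for every admissible $f$, and $\cB_d(\Phi)$ is not indexable for any non-trivial $f$.
\end{enumerate}
\end{prop}

Part (ii) is proved in Appendix~\ref{app:lower} and part (i) in Appendix~\ref{app:sat}.

\begin{rmk}\label{rmk:help}
For Whittle's function, $\cN(f)\ge2^d$ whether or not $\Phi$ is satisfiable (Lemma~\ref{lem:patterns}). So a good choice of $f$, when one exists, can reduce the number of policies from exponential to linear.
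\end{rmk}

\subsection{NP-completeness}

In the next result the input is a bandit as in Section~\ref{sec:model}, with rational rates and costs. The function $f$ may take arbitrary real values. The proof is in Appendix~\ref{app:np}.

\begin{prop}\label{prop:np}
It is strongly NP-complete to decide whether a bandit is indexable for some non-trivial constraint function. The same holds with ``proper'' in place of ``non-trivial''. Moreover, for every fixed $\gamma>0$ it is NP-hard to distinguish between the following two cases:
\begin{enumerate}
\item[(a)] the bandit is indexable for some proper $f$, so that $\cN(f)\le n+1$;
\item[(b)] the bandit is not indexable for any non-trivial $f$, and $\cN(f)\ge2^{\,n-n^\gamma}$ for every admissible $f$.
\end{enumerate}
\end{prop}

\section{Conclusions and future research}

For finite irreducible bandits under the average-cost criterion, the freedom to choose the constraint function does not guarantee indexability once there are three states. Among admissible functions, it lowers the worst-case number of policies by at most a constant factor. Deciding whether it can restore indexability is NP-complete. The method of Remark~3.4 in \cite{agv2019} therefore has to rely on the structure of the model at hand.

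Several questions remain open. We do not know whether the decision problem is still hard for birth-and-death bandits, or what happens under a fixed discount factor. We have also kept the labels ``active'' and ``passive'' as given. It would be interesting to know what can be gained by exchanging them state by state.

\begin{thebibliography}{99}
\bibitem[Ayesta et~al.(2019)]{agv2019} U.~Ayesta, M.~K. Gupta and I.~M. Verloop. A unifying computations of Whittle's index for Markovian bandits. arXiv:1906.10946, 2019.
\bibitem[Black(2024)]{black2024} A.~E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.
\bibitem[Black and Xue(2026)]{blackxue2026} A.~E. Black and L.~Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.
\bibitem[Gast et~al.(2023)]{ggk2023} N.~Gast, B.~Gaujal and K.~Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. \emph{Mathematical Methods of Operations Research}, 97, 2023.
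\bibitem[Mont\'ufar et~al.(2014)]{montufar2014} G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio. On the number of linear regions of deep neural networks. \emph{Advances in Neural Information Processing Systems}, 27, 2014.
\bibitem[Morris and Lawrence(1989)]{ml1989} W.~D. Morris and J.~Lawrence. Geometric properties of hidden Minkowski matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 10, 1989.
\bibitem[Murty(1980)]{murty1980} K.~G. Murty. Computational complexity of parametric linear programming. \emph{Mathematical Programming}, 19, 1980.
\bibitem[Ni\~no-Mora(2002)]{nino2002} J.~Ni\~no-Mora. Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. \emph{Mathematical Programming}, 93, 2002.
\bibitem[Ni\~no-Mora(2007)]{nino2007} J.~Ni\~no-Mora. Dynamic priority allocation via restless bandit marginal productivity indices. \emph{TOP}, 15, 2007.
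\bibitem[Pang and Chandrasekaran(1985)]{pc1985} J.-S. Pang and R.~Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Mathematical Programming Study}, 25, 1985.
\bibitem[Papadimitriou and Tsitsiklis(1999)]{pt1999} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24, 1999.
\bibitem[Puterman(1994)]{puterman1994} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem[Schrijver(1986)]{schrijver1986} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem[Verloop(2016)]{verloop2016} I.~M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. \emph{Annals of Applied Probability}, 26, 2016.
\bibitem[Whittle(1988)]{whittle1988} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A, 1988.
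\end{thebibliography}

\appendix

\section{The normal form and small bandits}\label{app:small}

\subsection{Proof of Lemma \ref{lem:normal}}

Since $f$ is non-trivial, we can scale it and add a constant so that $\E^{X^-}f=0$ and $\E^{X^+}f=1$. Policy $X^-$ is optimal for the cost function $f$, with value~0. The optimality equation for this cost gives an $h_1$ such that $f+Qh_1\ge0$, with equality on the actions of $X^-$. Replace $f$ by $f+Qh_1$.

Policy $X^+$ is optimal for the cost function $-f$, with value $-1$. Hence there is an $h_2$ such that $-f+Qh_2\ge-1$, with equality on the actions of $X^+$. Taking $h=-h_2$ gives \eqref{eq:normal}. The last claim follows from \eqref{eq:balance}. \qed

\subsection{Proof of Proposition \ref{prop:three}}

Suppose that the three-state bandit is indexable for a non-trivial $f$, which we take to be normalized. The only policy with zero cost is $\{1,2\}$, which uses the three slow actions. Thus $D(0)=\{1,2\}$ and $X^-\subseteq\{1,2\}\subseteq X^+$. Put $u:=h(2)-h(1)$ and $w:=h(2)-h(3)$. Lemma~\ref{lem:normal} gives
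\[
f(1,0)=\tau(1,0)=1-u,\qquad f(2,0)=\tau(2,0)=1+u+w,\qquad f(3,1)=0.
\]
From $\tau(1,1)\ge0$ and $\tau(3,0)\ge0$ we get $u\le1/25$ and $w\le1/25$. We evaluate $\E^XC-W\E^Xf$ at $W=1$ for three policies.
\begin{itemize}
\item Policy $\{1,2\}$ has the uniform stationary distribution. Its value is $-(2+w)/3\ge-0.68$.
\item Policy $\{1,2,3\}$ has stationary distribution $(25,25,1)/51$, so $\E^XC=1$. As $\E^Xf\le1$, its value is at least $0$.
\item Policy $\{1\}$ has stationary distribution $(75,1,25)/101$. As $f\ge0$, its value is at most
\[
\frac{1-75(1-u)}{101}\le-\frac{71}{101}<-0.70.
\]
\end{itemize}
So no policy containing $\{1,2\}$ is optimal at $W=1$. This contradicts $D(0)\subseteq D(1)$.

Now take two states and $f=1-a$. Then $\E^Xf$ equals 0 for $X=\emptyset$, equals 1 for $X=\cS$, and lies strictly in between otherwise. Comparing the optimality inequalities at two multipliers shows that $\E^{D(W)}f$ is non-decreasing in $W$. Hence $D(W)\not\subseteq D(W')$ with $W<W'$ is possible only if these sets are the two different singletons and $D$ is a singleton throughout $[W,W']$. This interval would then be the disjoint union of the two non-empty closed sets on which $1\in D$ and $2\in D$, which is impossible. \qed

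\section{The exponential lower bound}\label{app:lower}

\subsection{Optimality equations}

The equations in this subsection hold for both $\cB_d$ and $\cB_d(\Phi)$, and for any $f$. We fix $v(o)=0$ and write $g=g(W)$ and $F(i,a):=\omega(i,a)f(i,a)$. Subtracting $g$ in \eqref{eq:bellman} and multiplying each term by its holding time gives
\begin{equation}\label{eq:jump}
v(i)=\min_{a}\big\{L(i,a)-WF(i,a)-\omega(i,a)g+p_i^av\big\},
\end{equation}
with the same minimizing actions. We call the expression in braces the \emph{value} of action $a$. The \emph{advantage} of state $i$ is the value of the active action minus that of the passive action. Thus $i\in D(W)$ if and only if its advantage is non-negative.

All costs are non-negative and every state has a free action. Hence $g(0)=0$ and $v_0\equiv0$, and $D(0)$ consists of all states except $A$ and the folds.

Let $\delta_j(W):=\beta_jv-\alpha_jv$ and $c_j:=2\cdot4^{-j}$. By \eqref{eq:alphabeta}, we have $\alpha_{j-1}v=\alpha_jv-\delta_{j-1}/2$ and $\beta_{j-1}v=\alpha_jv+\delta_{j-1}/2$. Equation \eqref{eq:jump} at $s_j$ therefore reads
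\begin{equation}\label{eq:fold}
\delta_j=\min\Big\{c_j-\tfrac12\delta_{j-1}-WF(s_j,0),\ \tfrac12\delta_{j-1}-WF(s_j,1)\Big\}-2^j\eps g,
\end{equation}
and the advantage of $s_j$ is
\begin{equation}\label{eq:adv}
\delta_{j-1}-c_j+W\big(F(s_j,0)-F(s_j,1)\big).
\end{equation}
In $\cB_d$ we have $\delta_0=v(A)-v(P)$. In $\cB_d(\Phi)$, by \eqref{eq:start},
\begin{equation}\label{eq:delta0}
(2r+m)\,\delta_0=\sum_x\big[v(U_x)+v(U_{\bar x})-v(V_x)-v(P)\big]+\sum_c\big[v(Z_0)-v(Z_c)\big].
\end{equation}

\subsection{Proof of Proposition \ref{prop:exp} and Proposition \ref{prop:reduction}(ii)}

\begin{lem}\label{lem:patterns}
Let $f$ be admissible for $\cB_d$ or for $\cB_d(\Phi)$. In the second case, assume that $\Phi$ is unsatisfiable or that $f=1-a$. Then each of the $2^d$ assignments of actions to the folds is, for some $W$, the only optimal choice of actions in the folds.
\end{lem}

The lemma gives $\cN(f)\ge2^d$. It also shows that $D(W)\cap\{s_1,s_2\}$ takes both values $\{s_1\}$ and $\{s_2\}$, so the bandit is not indexable for $f$. A non-trivial function that made the bandit indexable would be admissible, so there is none. This proves both statements, and it remains to prove the lemma.

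\begin{proof}
We take $f$ normalized, with $h(o)=0$. Whittle's function is already normalized, and for it we take $h\equiv0$. For $\cB_d$ we put $r=0$ and ignore all statements about literals and gates. Multiplying \eqref{eq:normal} by the holding time gives
\begin{equation}\label{eq:T}
0\le F(i,a)\le T(i,a):=\omega(i,a)+h(i)-p_i^ah.
\end{equation}
Let
\[
\eta:=2^{d+1}\eps,\qquad\rho:=n^2\eta,\qquad\theta:=\rho W_*=192\cdot4^{-d}/K.
\]
All constants in the $O(\cdot)$ terms below are absolute. In particular, they do not depend on $K$, $d$, $\Phi$ or $f$.

\medskip\noindent\emph{Step 1: $h$ is almost zero on the core.}
By \eqref{eq:T}, $h(i)\ge p_i^ah-\omega(i,a)$ for both actions. The fast actions of $P$ and $A$ give $h(P),h(A)\ge-\eps$. The passive action of a gate gives $h(G)\ge-2\eps$. By induction on $j$, $h(s_j)\ge-2^{j+1}\eps$. Thus $h\ge-\eta$ on the core. For a literal, $h(\ell)\ge-1$.

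At the hub we have $p_o^ah\le\eps$. Each literal has probability $\eps$, and each core state has probability at least $1/n$ because $\eps\le1/n$. So a core state $i$ with $h(i)>0$ satisfies
\[
h(i)/n\le\eps+\eta+2r\eps\le n\eta.
\]
Hence $|h|\le\rho$ on the core. The active action of $U_\ell$ now gives $h(\ell)\le2h(U_\ell)+2\eps-h(P)\le5\rho$.

It follows from \eqref{eq:T} that $0\le F\le3\rho$ for the fast actions of $P$ and $A$, for the passive action of each gate, and for both actions of each fold.

\medskip\noindent\emph{Step 2: the terminals.}
Admissibility gives $X^-\subseteq D(0)\subseteq X^+$. So $A\notin X^-$, while $P$ and all literals lie in $X^+$. By Lemma~\ref{lem:normal},
\[
F(A,1)=0,\qquad F(P,0)=1+h(P),\qquad F(\ell,0)=1+h(\ell)\ge F(\ell,1).
\]
From now on let $0\le W\le W_*$. Since $g(0)=0$ and $0\le\E^Xf\le1$, we have $-W\le g\le0$. In $P$ and in $A$, the slow action has value at most $-g\le W_*$, and the fast action has value at least $\Lambda-3\rho W_*>W_*$. So the slow actions are optimal. Define
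\[
z(P):=0,\qquad z(A):=1,\qquad z(\ell):=\max\{-h(\ell),0\}.
\]
Then \eqref{eq:jump} gives, for every terminal $t$,
\begin{equation}\label{eq:terminal}
v(t)=-g-W+Wz(t)+O(\theta).
\end{equation}

\medskip\noindent\emph{Step 3: the gates.}
If a gate $G$ is not in $X^-$, then $F(G,1)=0$. If $G\in X^-$, admissibility implies that the passive action is optimal in $G$ for every $W$. In that case, raising the active value by $WF(G,1)\ge0$ does not change the minimum in \eqref{eq:jump}. In both cases we may thus compute $v(G)$ as if $F(G,1)=0$. With $\varphi(y):=\min\{1/24,y\}$, we obtain from \eqref{eq:terminal}
\[
v(G)=-g-W+W\varphi(\mu_Gz)+O(\theta).
\]
Substituting in \eqref{eq:delta0} gives $\delta_0=W\Pi/(2r+m)+O(\theta)$, where
\[
\Pi:=\sum_x\Big[\varphi\Big(\frac{z(x)}2\Big)+\varphi\Big(\frac{z(\bar x)}2\Big)-\varphi\Big(\frac{z(x)+z(\bar x)}2\Big)\Big]
+\sum_{c=(\ell_1,\ell_2,\ell_3)}\Big[\frac1{24}-\varphi\Big(\frac{z(\ell_1)+z(\ell_2)+z(\ell_3)}{12}\Big)\Big].
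\]
Every bracket is non-negative, since $z\ge0$ and $\varphi$ is subadditive on $[0,\infty)$ and at most $1/24$.

We claim that $\Pi\ge1/48$. For Whittle's function, $z(\ell)=0$ for all literals and $\Pi=m/24$. Otherwise $\Phi$ is unsatisfiable. Call a literal \emph{large} if $z(\ell)\ge1/12$. If both literals of some variable are large, the bracket of that variable equals $1/24$. If this happens for no variable, some truth assignment makes all large literals true. That assignment falsifies a clause, which then contains no large literal. The bracket of this clause exceeds $1/24-1/48=1/48$. This proves the claim.

As $2r+m\le n$, we get $\delta_0(W_*)\ge2-O(\theta)$. The same bound holds for $\cB_d$, where $\delta_0=W+O(\theta)$ by \eqref{eq:terminal}. For large $K$, therefore, $\delta_0(W_*)\ge1$. Since $\delta_0$ is continuous and $\delta_0(0)=0$, it takes every value in $[0,1]$ on $[0,W_*]$.

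\medskip\noindent\emph{Step 4: the folds.}
Let $y_0$ be one of the $2^d$ odd multiples of $2^{-(d+1)}$ in $(0,1)$, and choose $W\in[0,W_*]$ with $\delta_0(W)=y_0$. Define
\[
y_j:=\min\{2-2y_{j-1},\,2y_{j-1}\},\qquad j=1,\dots,d.
\]
Then $y_j$ is an odd multiple of $2^{-(d+1-j)}$ in $(0,1)$. In particular $y_d=1/2$, and $|y_{j-1}-1/2|\ge2^{-(d+2-j)}$ for $1\le j\le d$.

By \eqref{eq:fold} and Step~1, $\delta_j=\min\{c_j-\delta_{j-1}/2,\ \delta_{j-1}/2\}+O(\theta)$. The numbers $4^{-j}y_j$ satisfy the same recursion without the error term. The recursion has Lipschitz constant $1/2$, so the errors sum geometrically and $\delta_j=4^{-j}y_j+O(\theta)$, uniformly in $j$. By \eqref{eq:adv}, the advantage of $s_j$ is
\[
4^{-(j-1)}\big(y_{j-1}-\tfrac12\big)+O(\theta).
\]
The first term has absolute value at least $2^{-d-j}\ge4^{-d}$. We fix $K$ so large that the error term is smaller than $4^{-d}$. Then the optimal action in $s_j$ is unique, and it is passive exactly when $y_{j-1}>1/2$.

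Finally, $y_{j-1}$ is determined by $y_j$ and by the side of $1/2$ on which $y_{j-1}$ lies. Since $y_d=1/2$, the optimal actions in the folds determine $y_0$. The $2^d$ choices of $y_0$ thus give all $2^d$ assignments.
\end{proof}

\section{Satisfiable formulas: Proof of Proposition \ref{prop:reduction}(i)}\label{app:sat}

\subsection{The constraint function}

Fix a satisfying assignment. Let $z(\ell):=1/2$ for the $r$ true literals and $z(\ell):=0$ for the false ones. Put $h(\ell):=-z(\ell)$ on the literals and $h:=0$ elsewhere, and define
\[
\tau:=1-Qh,\qquad f(i,a):=(1-a)\,\tau(i,a).
\]
Then $\tau=1/2$ at the true literals, $\tau=1+r/2$ at the hub, $\tau\ge1$ for the active action of a gate, and $\tau=1$ in all other cases. In particular $\tau>0$, and $\E^X\tau=1$ for all $X$ by \eqref{eq:balance}. Hence $\emptyset$ is the unique minimizer of $\E^Xf$, with value~0, and $\cS$ is the unique maximizer, with value~1. So $f$ is proper.

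The function $g$ is concave, its slopes lie in $[-1,0]$, and $g(0)=0$. Thus $g\ge0$ for $W\le0$. On $W>0$, the function $W+g$ is non-negative and non-decreasing, and $g/W$ is non-increasing.

\subsection{Indexability}

We show for each state that, once its advantage is non-negative, it stays non-negative as $W$ increases.

\medskip\noindent\emph{Hub and literals.}
The two actions differ only in $f$, so the advantage is a positive multiple of $W$.

\medskip\noindent\emph{States $P$ and $A$.}
By \eqref{eq:jump},
\[
v(P)=\min\{-W-g,\ \Lambda-\eps g\},\qquad v(A)=\min\{\Lambda-\eps(W+g),\ -g\},
\]
where the passive value is listed first. The advantages are $\Lambda+W+(1-\eps)g$ and $-\Lambda+\eps W-(1-\eps)g$. Both have slope at least $\eps$, so both are increasing. Their values at $W=0$ are $\Lambda$ and $-\Lambda$. Hence $P$ is passive for $W\ge0$ and $A$ is active for $W\le0$.

\medskip\noindent\emph{Gates.}
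The advantage of a gate $G$ is $\mu_Gv-\nu v+\eps W$.

For $W<0$ we have $v(\ell)=v(A)=-g\le v(P)$. Since $\mu_G(P)\le3/4<\nu(P)$, the advantage is negative. At $W=0$ it is zero. This tie needs attention, because a gate may be strictly active again for small $W>0$. We return to it below.

For $W>0$ we have $v(P)=-W-g$, $v(\ell)=v(P)+Wz(\ell)$, and
\[
\Delta(W):=v(A)-v(P)=\min\{W,\ \Lambda+(1-\eps)(W+g)\}.
\]
By the properties of $g$, we have $0\le\Delta\le W$, $\Delta$ is non-decreasing, and $\Delta/W$ is non-increasing. The advantage of $Z_0$ is $\Delta/4-\Delta/24+\eps W>0$. For every other gate, $\mu_Gv=v(P)+\kappa_GW$ with a constant $\kappa_G\ge0$, so its advantage is
\begin{equation}\label{eq:gateadv}
W\Big(\kappa_G+\eps-\frac{\Delta}{24W}\Big).
\end{equation}
Every clause contains a true literal, so $\kappa_G\ge1/24$ for $G=Z_c$. For $G=V_x$, and for $G=U_\ell$ with $\ell$ true, $\kappa_G=1/4$. All these gates, and $Z_0$, are therefore passive exactly for $W\ge0$.

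This leaves the gates $U_\ell$ with $\ell$ false, which we call \emph{false gates}. They have $\kappa_G=0$. The bracket in \eqref{eq:gateadv} is non-decreasing, so they behave as required on $W\ne0$. However, they belong to $D(0)$ and are strictly active for small $W>0$. The tie-breaking cost introduced in the next subsection removes this isolated tie. We first treat the folds.

\medskip\noindent\emph{Folds.}
We evaluate \eqref{eq:delta0}. For $W\le0$ the active action is optimal in every gate, so $v(G)=\mu_Gv-\eps g$. The clause brackets vanish because $v(\ell)=v(A)$, and each variable bracket equals $-\eps g$. For $W>0$ all gates except the false ones are passive and have the same value. The clause brackets again vanish, and the bracket of a variable with false literal $\ell$ equals $v(U_\ell)-v(P)$. Hence, for all $W$,
\begin{equation}\label{eq:residual}
\delta_0=\frac{r}{2r+m}\,(e-\eps g),
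\end{equation}
where $e(W):=0$ for $W\le0$ and $e(W):=\min\{\Delta/24-\eps W,\,0\}$ for $W>0$. The function $e$ is continuous. Where $e<0$ we have $0\le\Delta'\le\Delta/W<24\eps$, so the slopes of $e$ lie in $[-\eps,0]$. Thus $\delta_0$ has Lipschitz constant at most $\eps$.

Let $\lambda_j$ be the Lipschitz constant of $\delta_j$. In \eqref{eq:fold} we have $F(s_j,0)=2^j\eps$ and $F(s_j,1)=0$, and both $g$ and $W+g$ are 1-Lipschitz. Therefore $\lambda_j\le\lambda_{j-1}/2+2^j\eps$, and by induction $\lambda_{j-1}<2^j\eps$ for all $j$. The advantage $\delta_{j-1}-c_j+2^j\eps W$ of $s_j$ is thus strictly increasing.

\subsection{Removing the tie at $W=0$}\label{app:tie}

With cost-free gates, the argument above shows that $D(W)$ is increasing on $\mathbb{R}\setminus\{0\}$, but the false gates tie at $W=0$. To obtain indexability exactly as defined, \emph{we amend the construction of Section~\ref{sec:np} in one respect}: the passive action of each gate $U_\ell$ and $V_x$ carries the lump cost $\eps$. The gates $Z_c$ and $Z_0$ remain cost-free. Proposition~\ref{prop:reduction}, Remark~\ref{rmk:help} and the proof of Proposition~\ref{prop:np} refer to $\cB_d(\Phi)$ with this cost, which does not depend on the assignment. We now check both parts of Proposition~\ref{prop:reduction} for the amended bandit.

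\medskip\noindent\emph{Part (ii).}
Every state still has a free action, so $g(0)=0$ and $v_0\equiv0$. The gates $U_\ell$ and $V_x$ leave $D(0)$. The proof of Lemma~\ref{lem:patterns} uses about $D(0)$ only that it contains $P$ and the literals and does not contain $A$, which remains true. The passive value of a gate changes by at most $\eps=O(\theta)$, which is absorbed in Step~3. So the lemma holds unchanged.

\medskip\noindent\emph{Part (i).}
The properties of $f$, $g$ and $\Delta$ remain valid, as does the treatment of the hub, the terminals, $Z_0$ and the gates $Z_c$. The advantage of $U_\ell$ or $V_x$ is now $\mu_Gv-\nu v+\eps W-\eps$. It is strictly negative for all $W\le0$. For $W>0$ it equals
\[
W\Big(\kappa_G+\eps-\frac{\Delta}{24W}-\frac{\eps}{W}\Big),
\]
and the bracket is increasing in $W$. Hence none of these gates ever leaves $D(W)$.

It remains to check \eqref{eq:residual}. For $W\le0$ nothing changes. For $W>0$ the clause brackets still vanish. If $\ell$ is the true literal of $x$, then $U_\ell$ and $V_x$ have the same passive value. They also have the same active value, since $\kappa_G=1/4$ for both. So they still cancel in \eqref{eq:delta0}, and \eqref{eq:residual} holds with
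\[
e(W)=\min\{\eps+\Delta/24-\eps W,\ 0\}\qquad\text{for }W>0.
\]
This function, extended by $0$ to $W\le0$, is continuous. The condition $e<0$ again implies $\Delta/W<24\eps$, so the slopes of $e$ lie in $[-\eps,0]$. The argument for the folds therefore applies as before.

Thus no state leaves $D(W)$ as $W$ increases, and the bandit is indexable for the proper function $f$. \qed

\section{Complexity: Proof of Proposition \ref{prop:np}}\label{app:np}

\subsection{Hardness}

The bandit $\cB_d(\Phi)$, including the cost of Appendix~\ref{app:tie}, can be written down in time polynomial in $r+m+d$. For $d=2$, all its rates and costs are quotients of integers bounded by a polynomial in $n$. Proposition~\ref{prop:reduction} and the NP-hardness of 3-SAT then show that both decision problems are strongly NP-hard.

For the last statement, let $n_0:=5r+m+4$ and $d:=n_0^{\lceil1/\gamma\rceil}$. Then $n=n_0+d$ and $n_0\le n^\gamma$, so $d\ge n-n^\gamma$. By Proposition~\ref{prop:reduction}, a satisfiable formula gives case (a) and an unsatisfiable formula gives case (b).

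\subsection{Membership in NP}

For a policy $X$, let $v^X$ solve its Poisson equation for the cost $C-Wf$. Let $b_i^X(W)$ be the term $a=1$ minus the term $a=0$ on the right-hand side of \eqref{eq:bellman}, with $v^X$ in place of $v$. Then
\[
b_i^X(W)=\sigma_i^X+W\psi_i^X(f),
\]
where the rational number $\sigma_i^X$ and the rational linear form $\psi_i^X$ can be computed in polynomial time. By the characterization of optimal policies following \eqref{eq:bellman},
\begin{equation}\label{eq:cert}
D(W)=X\quad\Longleftrightarrow\quad b_i^X(W)\ge0\text{ for all }i\in X\ \text{ and }\ b_i^X(W)<0\text{ for all }i\notin X.
\end{equation}
The same characterization, applied to the cost $f$, shows that for any one $X$ the function $f$ is trivial if and only if $\psi_i^X(f)=0$ for all $i$.

Suppose that the bandit is indexable for a non-trivial $f$. Then $D$ takes nested values $X_0\subset\dots\subset X_k$ with $k\le n$. Let $W_1<\dots<W_l$ consist of $0$ and the points at which $D$ changes. Record the signs, in $\{-,0,+\}$, of all the numbers $W_t$, $b_i^{X_s}(W_t)$ and $\psi_i^{X_s}(f)$. Each $b_i^{X_s}$ is affine in $W$. So by \eqref{eq:cert} these signs certify the value of $D$ at each $W_t$ and on each of the complementary open intervals. They also certify that $f$ is non-trivial, and $f$ is proper exactly when $X_0=\emptyset$ and $X_k=\cS$.

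For $W_t\ne0$ put $u_t:=1/W_t$. The sign of $b_i^{X_s}(W_t)$ is the sign of $u_t$ times that of $\sigma_i^{X_s}u_t+\psi_i^{X_s}(f)$. For $W_t=0$ it does not depend on $f$. The recorded signs and the order of the $W_t$ are therefore expressed by polynomially many rational linear equations and strict inequalities in $(f,u)$. This system is feasible, so it has a rational solution of polynomial size \citep[Chapter 10]{schrijver1986}. That solution and the sets $X_s$ form a certificate that can be checked in polynomial time. \qed

\end{document}
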